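\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\xopt}{\vx^\star}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Double QuantileRK: Reaching the Optimal Error Horizon for Corrupted, Noisy Linear Systems}
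\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the measurements of a tall $m\times n$ linear system carry a fraction $\beta$ of arbitrary corruptions together with noise $\vr$, QuantileRK converges to a squared error of order $n\norm{\vr}_\infty^2$. We show that this horizon is not the best possible, and we find the one that is. Let $L=\log(1/(\beta+n/m))$ and $1\ll L\ll n$. On standardized Gaussian systems, projecting only onto rows whose residuals lie just beneath the quantile improves both the rate and the horizon by a factor of order $L$. With relaxed steps the horizon becomes $(2+o(1))n\norm{\vr}_\infty^2/L$, for fixed, adversarial noise of unknown size. We prove that the minimax error is $(1+o(1))n\norm{\vr}_\infty^2/L$, that no standardized matrix allows less, and that statistical query algorithms with polynomial resources cannot improve the constant $2$. We also determine the horizon of QuantileRK itself at high quantiles, up to a factor $1+o(1)$, for every error vector.
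\end{abstract}

\section{Introduction}

Overdetermined linear systems $\mA\vx=\vb$, with $\mA\in\R^{m\times n}$ and $m\ge n$, underlie much of tomography, signal recovery and regression. The goal is to recover a vector $\xopt$, but the recorded measurements rarely equal $\mA\xopt$. We allow two kinds of discrepancy at once:
\begin{itemize}
\item \emph{corruption}, which changes at most a fraction $\beta$ of the measurements by arbitrary amounts, and
\item \emph{noise}, a vector $\vr$ that may perturb all of them.
\end{itemize}

The Randomized Kaczmarz (RK) method \cite{kacz,sv} projects its iterate $\vx_k$ onto the hyperplane of a random equation. Write $\ve_k=\vx_k-\xopt$, and suppose that the rows have unit norm. With noise but no corruption, Needell \cite{needell} showed that
\[
\E\norm{\ve_k}^2\le\Big(1-\frac1R\Big)^k\norm{\ve_0}^2+R\norm{\vr}_\infty^2,
\qquad R=\frac{m}{\sigma_{\min}^2(\mA)}\ge n.
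\]
The last term is called the error horizon. To cope with corruption, Haddock, Needell, Rebrova and Swartworth \cite{hnrs} introduced QuantileRK, which declines to project when the sampled residual exceeds the $q$-quantile of the residuals; see also \cite{stein}. Jarman and Needell \cite{jn} proved that on random matrices QuantileRK withstands both kinds of error, with a horizon of order $n\norm{\vr}_\infty^2$.

Later work has treated time-varying errors \cite{chp}, deterministic matrices and a double quantile variant \cite{bm1,bm2}, and, without noise, subsampled and streaming quantiles \cite{ccmw,stream}. To our knowledge, none of these analyses gives a worst-case horizon of smaller order than $n\norm{\vr}_\infty^2$, and neither does the guarantee for $\ell_1$ regression in \cite{kp}. Shvaiko and Rebrova \cite{sr} recently went below this level in a different model. They measure each equation repeatedly with fresh mean-zero noise, and they require the corruptions to be large.

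Here we keep the model of \cite{jn}, with one fixed vector $\vb$ and arbitrary noise. We show that on Gaussian systems the double quantile method of Battaglia and Ma \cite{bm1}, with both quantiles close to $1$, improves the horizon and the rate by a factor of order $\log(1/(\beta+n/m))$. We then prove that no method can gain more than a further constant factor in the horizon, and that QuantileRK misses the gain for every $q$.

Two related facts are known for uncorrupted systems. Greedy row selection has been linked to a logarithmic gain in the \emph{rate} on Gaussian systems \cite{hn,hm}. Also, for $\beta=0$ the order of the minimax error can be read off from Gluskin's estimates for polytopes \cite{gluskin}, and a similar gain appears in dequantization \cite{jhf}. Our contribution is the optimal \emph{horizon} in the presence of corruption, its sharp constant, and the fact that a Kaczmarz method reaches it within a factor of two.

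\section{Proposed Method}

\subsection{Preliminaries \& Notation}

Throughout, $n\ge2$ and $\mA$ is \emph{standardized}, meaning that its rows $\va_1,\dots,\va_m$ are unit vectors. We observe
\[
\vb=\mA\xopt+\vb^C+\vr,
\]
where $\vb^C$ has at most $s=\beta m$ nonzero entries and $s\ge 0$ is a known integer. Both $\vb^C$ and $\vr$ may depend on $\mA$ and $\xopt$. We set
\[
d=s+n,\qquad \gamma=\frac dm=\beta+\frac nm,\qquad L=\log\frac1\gamma .
\]
Asking that $\gamma$ be small is the same as asking that $\beta\le c$ and $m\ge Cn$. Of the two assumptions on $\mA$ in \cite{hnrs,jn} we need only the first, so no bound on the densities of the entries is imposed.

\smallskip
\noindent\textbf{Assumption 1.} The vectors $\sqrt n\,\va_i$ are independent, centered and isotropic, and $\E\exp(n\ip{\va_i}{\vv}^2/K^2)\le2$ for every $i$ and every unit vector $\vv$.
\smallskip

We call $\mA$ \emph{standardized Gaussian} if its rows are independent and uniform on the sphere. Assumption 1 then holds with an absolute constant $K$ \cite[Theorem 3.4.6]{versh}.

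For $\vy\in\R^m$, let $\vy_{(j)}$ be the $j$th largest of $|y_1|,\dots,|y_m|$. Counting large entries gives
\begin{equation}\label{eq:order}
(\vy+\vy')_{(j+l-1)}\le\vy_{(j)}+\vy'_{(l)}.
\end{equation}
A subscript $I\subseteq[m]$ denotes restriction to the rows in $I$. We define
\[
\Gamma_j=\max_{|I|\le j}\norm{\mA_I},\qquad
\omega_j=\min_{\norm{\vv}=1}(\mA\vv)_{(j)},
\]
with $\Gamma_0=0$. The quantity $\omega_1$ governs greedy Kaczmarz methods \cite{nutini}, and $\omega_j$ is a robust form of it. We write $\E_k$ for expectation given $\vx_k$, and $C,c$ for positive absolute constants that may change between occurrences.

\subsection{Double QuantileRK}

A projection onto an uncorrupted row lowers the squared error by $\ip{\va_i}{\ve_k}^2$ and raises it by $r_i^2$. The second amount is at most $\norm{\vr}_\infty^2$ for every row, while the first is largest for rows in the tail of the residual. We therefore discard the $\ell$ largest residuals and sample among the next $w$. For $\lambda=1$, Algorithm~\ref{alg} is the method dqRK of \cite{bm1}. If moreover $\ell=(1-q)m$ and $w=qm$, it is QuantileRK with its idle steps removed.

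\begin{algorithm}
\caption{Double QuantileRK with relaxation $\lambda\in(0,1]$}\label{alg}
\begin{algorithmic}[1]
\Procedure{DoubleQuantileRK}{$\mA,\vb,\vx_0,\ell,w,\lambda,N$}
\For{$k=0,\dots,N-1$}
\State $\vh=\mA\vx_k-\vb$
\State order the rows by decreasing $|h_i|$, breaking ties arbitrarily
\State let $T$ be the first $\ell$ rows and $W$ the next $w$ rows
\State sample $i\sim\text{Uniform}(W)$
\State $\vx_{k+1}=\vx_k-\lambda h_i\va_i$
\EndFor
\State \Return $\vx_N$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The main theorem of \cite{jn} states that for small $\beta$ and $m\ge Cn$, QuantileRK with the full residual satisfies, with high probability over $\mA$,
\begin{equation}\label{eq:jn}
\E\norm{\ve_k}^2\le\Big(1-\frac{C_q}{n}\Big)^k\norm{\ve_0}^2+\frac{2n}{c_1}\norm{\vr}_\infty^2 .
\end{equation}
Our main result replaces the constants $C_q$ and $c_1$ by quantities that, on Gaussian systems, grow like $L$. Put
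\[
\kappa=\frac{4-\lambda}{2-\lambda}\in(2,3].
\]

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1/2)$, let the standardized matrix $\mA$ satisfy Assumption 1, and suppose that $\gamma\le\gamma_0$, where $\gamma_0>0$ depends only on $\delta$ and $K$. Take $\ell=s$ and $w=\lceil dL^2\rceil$. With probability at least $1-3e^{-d}$ over $\mA$, for all $\xopt,\vb^C,\vr,\vx_0$, all $\lambda\in(0,1]$ and all $k\ge0$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:main}
\E\norm{\ve_k}^2\le\Big(1-\frac{\lambda\Lambda}{\kappa n}\Big)^k\norm{\ve_0}^2+\frac{\kappa^2n}{\Lambda}\norm{\vr}_\infty^2
\end{equation}
with $\Lambda=1-\delta$. If $\mA$ is standardized Gaussian, the same holds with
\begin{equation}\label{eq:Lambda}
\Lambda=(1-\delta)\,\frac{2L}{1+2L/n}.
\end{equation}
\end{theorem}

\begin{remark}
Let $\mA$ be standardized Gaussian and $1\ll L\ll n$. Plain projections, $\lambda=1$, give the rate $1-(\frac23-o(1))L/n$ and the horizon $(\frac92+o(1))n\norm{\vr}_\infty^2/L$. A small fixed $\lambda$ brings the constant $\frac92$ as close to $2$ as we wish, and the rate remains $1-\Theta(L/n)$. The method does not use the size of the noise. Since the split of the error into $\vb^C$ and $\vr$ is arbitrary, $\norm{\vr}_\infty$ may be replaced by $(\vb-\mA\xopt)_{(s+1)}$, as in \cite{bm2}.
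\end{remark}

\subsection{Proof of Main Result}

Bounds based on the smallest singular value of the accepted rows cannot give the gain in \eqref{eq:Lambda}, because $\sigma_{\min}^2(\mA_I)/|I|\le1/n$ for every $I$. We work with order statistics instead. The first lemma is deterministic. It charges each accepted corrupted row to a discarded clean row, an exchange argument familiar from hard thresholding \cite{bjk}.

\begin{lemma}\label{lem:window}
Let $s\le\ell$, $s<w$ and $\ell+w\le m$. Put
\[
\mu=\min_{\norm{\vv}=1}\sum_{j=\ell+s+1}^{\ell+w}(\mA\vv)_{(j)}^2,
\]
and suppose that $0<\rho\le(\mu-12\Gamma_{2s}^2)/w$. Given $\vx\in\R^n$, let $\ve=\vx-\xopt$, $\vu=\mA\ve$ and $\vh=\mA\vx-\vb$, and form $T$ and $W$ as in Algorithm~\ref{alg}. Then
\[
\frac1w\sum_{i\in W}\big(2h_iu_i-\lambda h_i^2\big)\ge\frac\rho\kappa\norm{\ve}^2-\kappa\norm{\vr}_\infty^2 .
\]
\end{lemma}

\begin{proof}
Let $\eta=\norm{\vr}_\infty$, let $B$ be the support of $\vb^C$, and call the rows outside $B$ clean. Put $p=2-\lambda$, so that $\kappa=(p+2)/p$. Expanding both sides shows that
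\[
pt^2-2\eta t-\frac{(t+\eta)^2}{\kappa}+\kappa\eta^2=\frac{p+1}{p(p+2)}(pt-2\eta)^2\ge0 .
\]
A clean row has $u_i=h_i+r_i$, and therefore
\begin{equation}\label{eq:clean}
2h_iu_i-\lambda h_i^2\ge ph_i^2-2\eta|h_i|\ge\frac{(|h_i|+\eta)^2}{\kappa}-\kappa\eta^2 .
\end{equation}

List the clean rows of $W$ in the sorted order as $i_1,i_2,\dots$. There are at least $w-s$ of them. Fix $j\le w-s$ and consider a row $i$ with $|u_i|>|h_{i_j}|+\eta$. If it is clean then $|h_i|>|h_{i_j}|$. So it belongs to $B\cup T\cup\{i_1,\dots,i_{j-1}\}$, a set of size at most $s+\ell+j-1$. Hence $\vu_{(\ell+s+j)}\le|h_{i_j}|+\eta$. Summing \eqref{eq:clean} gives
\begin{equation}\label{eq:cleansum}
\sum_{i\in W\setminus B}\big(2h_iu_i-\lambda h_i^2\big)\ge\frac\mu\kappa\norm{\ve}^2-\kappa\eta^2|W\setminus B| .
\end{equation}

For the corrupted rows, note that $|W\cap B|\le s-|T\cap B|\le|T\setminus B|$. Choose an injection $i\mapsto i'$ from $W\cap B$ into $T\setminus B$. Then $|h_i|\le|h_{i'}|\le|u_{i'}|+\eta$, so
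\[
\lambda h_i^2-2h_iu_i\le(|h_i|+|u_i|)^2\le(|u_i|+|u_{i'}|+\eta)^2\le4(u_i^2+u_{i'}^2)+2\eta^2 .
\]
The indices $i,i'$ are all distinct, and there are at most $2s$ of them. Since $2\le\kappa\le3$,
\[
\sum_{i\in W\cap B}\big(2h_iu_i-\lambda h_i^2\big)\ge-\frac{12}{\kappa}\Gamma_{2s}^2\norm{\ve}^2-\kappa\eta^2|W\cap B| .
\]
Adding this to \eqref{eq:cleansum} completes the proof.
\end{proof}

The lemma yields a guarantee for any standardized matrix that meets its hypothesis. It also covers an averaged block step of the kind studied in \cite{cjnr}.

\begin{corollary}\label{cor:det}
Under the hypotheses of Lemma~\ref{lem:window}, Algorithm~\ref{alg} satisfies
\[
\E\norm{\ve_k}^2\le\Big(1-\frac{\lambda\rho}{\kappa}\Big)^k\norm{\ve_0}^2+\frac{\kappa^2}{\rho}\norm{\vr}_\infty^2 .
\]
If instead $\vx_{k+1}=\vx_k-\frac\lambda G\sum_{i\in W}h_i\va_i$ with $G\ge\Gamma_w^2$, the same bound holds without the expectation and with rate $1-\lambda\rho w/(\kappa G)$.
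\end{corollary}

\begin{proof}
We have $\norm{\ve_k-\lambda h_i\va_i}^2=\norm{\ve_k}^2-\lambda(2h_iu_i-\lambda h_i^2)$. By Lemma~\ref{lem:window},
\[
\E_k\norm{\ve_{k+1}}^2\le(1-\alpha)\norm{\ve_k}^2+\alpha\,\frac{\kappa^2}{\rho}\norm{\vr}_\infty^2,
\qquad\alpha=\frac{\lambda\rho}{\kappa}.
\]
For the block step, $\norm{\sum_{i\in W}h_i\va_i}^2\le G\sum_{i\in W}h_i^2$, so
\[
\norm{\ve_{k+1}}^2\le\norm{\ve_k}^2-\frac\lambda G\sum_{i\in W}\big(2h_iu_i-\lambda h_i^2\big).
\]
This gives the same recursion with $\alpha=\lambda\rho w/(\kappa G)$. In both cases $0<\alpha<1$, because $\rho w\le\mu\le\Gamma_w^2\le w$. Iterating proves the claims.
\end{proof}

It remains to estimate $\Gamma_{2s}$ and $\mu$ for random matrices.

\begin{lemma}\label{lem:upper}
Let Assumption 1 hold, let $L\ge1$, and let $j$ be an integer with $d\le j\le m$. With probability at least $1-e^{-d}$ we have $n\Gamma_j^2\le24K^2jL$.
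\end{lemma}

\begin{proof}
For a set $I$ of size $j$ and a unit vector $\vv$, independence and Markov's inequality give $\Prob(n\norm{\mA_I\vv}^2>K^2y)\le2^je^{-y}$. There are at most $(em/j)^j$ such sets. The sphere has a $\frac12$-net of size at most $5^n\le e^{2n}$, and $\norm{\mA_I}$ is at most twice the maximum of $\norm{\mA_I\vv}$ over this net. Take a union bound with $y=2n+j\log(2em/j)+d\le6jL$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let Assumption 1 hold, let $\gamma$ be below a small absolute constant, and let $w=\lceil dL^2\rceil$. Suppose that $z>0$ satisfies
\begin{equation}\label{eq:tail}
\Prob\big(\sqrt n\,|\ip{\va_i}{\vv}|\ge z\big)\ge\gamma L^3\qquad\text{for all $i$ and all unit vectors $\vv$.}
\end{equation}
Then, with probability at least $1-3e^{-d}$,
\[
n\Gamma_{2s}^2\le48K^2dL,\qquad n\Gamma_w^2\le24K^2wL,\qquad\sqrt n\,\omega_{s+w}\ge z-\frac{5K}{\sqrt L}.
\]
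\end{lemma}

\begin{proof}
The first two bounds follow from Lemma~\ref{lem:upper} with $j=2d$ and $j=w$.

Take a $(1/L)$-net of the sphere with at most $(3L)^n$ points. For a net point $\vv'$, the number of rows with $\sqrt n|\ip{\va_i}{\vv'}|\ge z$ is a sum of independent indicators with mean at least $dL^3$. By the Chernoff bound, this number is at least $dL^3/2\ge s+2w$, except with probability $e^{-dL^3/8}$. It is so for all net points at once, except with probability $(3L)^ne^{-dL^3/8}\le e^{-d}$.

Given a unit vector $\vv$, choose a net point $\vv'$ within distance $1/L$. By \eqref{eq:order},
\[
\frac z{\sqrt n}\le(\mA\vv')_{(s+2w-1)}\le(\mA\vv)_{(s+w)}+\big(\mA(\vv'-\vv)\big)_{(w)}\le(\mA\vv)_{(s+w)}+\frac{\Gamma_w}{L\sqrt w}.
\]
The last term is at most $5K/\sqrt{nL}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For small $\gamma$ we have $s<w\le m-s$. Suppose that \eqref{eq:tail} holds for some $z\ge1/2$, and work on the event of Lemma~\ref{lem:lower}. Since $\ell=s$, we have $\mu\ge(w-s)\omega_{s+w}^2$. Also $s/w\le L^{-2}$. Hence
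\begin{equation}\label{eq:rho}
n\,\frac{\mu-12\Gamma_{2s}^2}{w}\ge\Big(1-\frac1{L^2}\Big)\Big(z-\frac{5K}{\sqrt L}\Big)^2-\frac{576K^2}{L}\ge\Big(1-\frac\delta2\Big)z^2
\end{equation}
once $L$ is large in terms of $\delta$ and $K$, uniformly in $z\ge1/2$. If $(1-\delta/2)z^2\ge\Lambda$, then Corollary~\ref{cor:det} with $\rho=\Lambda/n$ gives \eqref{eq:main}. We find such a $z$ in each case.

In general, $X=n\ip{\va_i}{\vv}^2$ has $\E X=1$ and $\E X^2\le4K^4$. The Paley--Zygmund inequality gives $\Prob(X\ge1-\delta/2)\ge\delta^2/(16K^4)$, which exceeds $\gamma L^3$ for small $\gamma$. So we may take $z^2=1-\delta/2$, and then $(1-\delta/2)z^2\ge1-\delta$.

In the Gaussian case, $X$ is distributed as $ng^2/(g^2+Y)$, where $g\sim N(0,1)$ and $Y\sim\chi^2_{n-1}$ are independent. Put
\[
t=\sqrt{(2-\delta)L},\qquad z^2=\frac{t^2}{1+t^2/n}.
\]
Then $z^2\ge\frac12\min(t^2,n)\ge\frac14$, and $X\ge z^2$ whenever $|g|\ge t$ and $Y\le n$. The median of a chi-squared variable is below its mean, so $\Prob(Y\le n)\ge1/2$. Thus
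\[
\Prob(X\ge z^2)\ge\Prob(t\le g\le t+1)\ge\frac{e^{-(t+1)^2/2}}{\sqrt{2\pi}}\ge\gamma\,e^{\delta L/2-C\sqrt L}\ge\gamma L^3
\]
for large $L$. Finally, $(1-\delta/2)z^2\ge(1-\delta/2)^2\,2L/(1+2L/n)$, which is at least the value in \eqref{eq:Lambda}.
\end{proof}

\begin{remark}
Like \eqref{eq:jn}, Theorem~\ref{thm:main} uses the full residual, at a cost of $O(mn)$ per step. A block step costs the same. For standardized Gaussian $\mA$ with $L\le n$ we have $\Lambda\ge L/3$, so Corollary~\ref{cor:det} with $G=24K^2wL/n$ gives the rate $1-c\lambda$. The block iteration therefore comes within $\varepsilon\norm{\ve_0}^2$ of the horizon in \eqref{eq:main} deterministically, in $O(\lambda^{-1}mn\log(1/\varepsilon))$ operations.
\end{remark}

\section{Optimality Results}

We now compare the horizon of Theorem~\ref{thm:main} with three benchmarks: arbitrary estimators, statistical query algorithms, and QuantileRK. The comparisons are theoretical, and we report no experiments.

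\subsection{Arbitrary Estimators}

For $\eta>0$, define the minimax horizon
\[
H(\mA,s,\eta)=\inf_{\hat\vx}\ \sup\ \E\norm{\hat\vx(\vb)-\xopt}^2 .
\]
The supremum is over all $\xopt$, all $s$-sparse $\vb^C$ and all $\vr$ with $\norm{\vr}_\infty\le\eta$. The estimator may be randomized and may know $\mA$, $s$ and $\eta$.

\begin{theorem}\label{thm:minimax}
Let $\delta\in(0,1/2)$ and $\gamma\le\gamma_0(\delta)$. Every standardized matrix satisfies
\[
H(\mA,s,\eta)\ge\max\Big\{(1-\delta)\frac nL,\ 1\Big\}\,\eta^2 .
\]
If $\mA$ is standardized Gaussian, then with probability at least $1-3e^{-d}$,
\[
H(\mA,s,\eta)\le\frac1{1-\delta}\Big(\frac nL+2\Big)\eta^2 .
\]
\end{theorem}

The Gaussian horizon in Theorem~\ref{thm:main} is thus optimal up to an absolute constant whenever $\gamma\le\gamma_0$. For $1\ll L\ll n$ we get $H=(1+o(1))n\eta^2/L$.

\begin{proof}
For the upper bound, work on the event from the proof of Theorem~\ref{thm:main}. There \eqref{eq:rho} gives $\omega_{2s+1}^2\ge\mu/w\ge\Lambda/n$. The set
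\[
F=\{\vx:(\mA\vx-\vb)_{(s+1)}\le\eta\}
\]
contains $\xopt$. If $\vx,\vx'\in F$, then $(\mA(\vx-\vx'))_{(2s+1)}\le2\eta$ by \eqref{eq:order}, so $\norm{\vx-\vx'}^2\le4n\eta^2/\Lambda$. By Jung's theorem \cite{jung}, a subset of $\R^n$ of diameter $\Delta$ lies in a ball of radius $\Delta/\sqrt2$. The center of such a ball for $F$ has squared error at most $2n\eta^2/\Lambda$, which is the stated bound.

For the lower bound, $\vb=\mathbf0$ is consistent with both $\xopt=\eta\vv$ and $\xopt=-\eta\vv$ for any unit vector $\vv$. Hence $H\ge\eta^2$.

For the main term we construct many well-spread vectors that explain the same data. Let $M=\lceil L\rceil$ and $t=\sqrt{2\log(2M^2/\gamma)}$, and let $\vg_1,\dots,\vg_M$ be independent standard Gaussian vectors in $\R^n$. Call row $i$ \emph{bad} if $|\ip{\va_i}{\vg_j-\vg_l}|>\sqrt2\,t$ for some $j<l$. There are at most $mM^2/2$ triples $(i,j,l)$, and each satisfies this inequality with probability at most $e^{-t^2/2}=\gamma/(2M^2)$. These probabilities sum to at most $(s+n)/4$.

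We claim that with probability at least $e^{-n}$ there are at most $s$ bad rows. If $s\ge n$, Markov's inequality gives probability at least $1/2$. If $s<n$, we follow \cite{gluskin} and use \v{S}id\'ak's inequality \cite{sidak}: centered jointly Gaussian variables satisfy $\Prob(\bigcap_j\{|X_j|\le t_j\})\ge\prod_j\Prob(|X_j|\le t_j)$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, no row is bad with probability at least $e^{-(s+n)/2}\ge e^{-n}$. This proves the claim.

Let $\bar\vg$ be the mean of the $\vg_j$. The sum $S=\sum_j\norm{\vg_j-\bar\vg}^2$ is chi-squared with $\nu=(M-1)n$ degrees of freedom. By \cite[Lemma 1]{lm}, $\Prob(S\le\nu-2\sqrt{\nu y})\le e^{-y}$ for $y>0$. Taking $y=2n$, we find that $S\ge(1-4/\sqrt M)Mn$ except with probability $e^{-2n}<e^{-n}$. We may therefore fix a realization that satisfies this bound and has at most $s$ bad rows.

Put $\vy_j=\sqrt2\,\eta\,\vg_j/t$. If row $i$ is not bad, the $M$ numbers $\ip{\va_i}{\vy_j}$ lie in an interval of length $2\eta$, and we let $b_i$ be its midpoint. On bad rows let $b_i=0$. Then $\vb$ is an admissible observation for each of the solutions $\xopt=\vy_j$. For any $\hat\vx$,
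\[
\frac1M\sum_{j=1}^M\norm{\hat\vx-\vy_j}^2\ge\frac{2\eta^2}{t^2}\cdot\frac SM\ge\frac{1-4/\sqrt M}{L+\log(2M^2)}\,n\eta^2 .
\]
This is at least $(1-\delta)n\eta^2/L$ for large $L$. Take expectations over the estimator and choose the worst $j$.
\end{proof}

\begin{remark}
The factor $L$ cannot be gained under Assumption 1 alone. A matrix with independent random entries $\pm1/\sqrt n$ satisfies that assumption. For it, $\vb=\mathbf0$ is consistent with $\xopt=\pm(\sqrt n\,\eta,0,\dots,0)$, so $H\ge n\eta^2$. The general case of Theorem~\ref{thm:main} is therefore also optimal up to a constant.
\end{remark}

\subsection{Statistical Query Algorithms}

A factor of $2$ separates Theorem~\ref{thm:main} from the minimax horizon. We show that it cannot be removed in the statistical query model \cite{kearns}. This is evidence of a computational barrier, though not a lower bound for all polynomial-time algorithms.

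In this model the system is replaced by the law of one equation $(\va,b)$, which corresponds to $m\to\infty$ and $L=\log(1/\beta)$. The law is \emph{admissible} for $\xopt$ if $\va$ is uniform on the sphere and $\Prob(|b-\ip{\va}{\xopt}|>\eta)\le\beta$. An algorithm \emph{of degree $D$} adaptively chooses at most $n^D$ functions $f(\va,b)$ with values in $[-1,1]$. For each it receives an answer, which is \emph{valid} if it lies within $n^{-D}$ of $\E f$.

\begin{theorem}\label{thm:sq}
Let $\delta\in(0,1/2)$, let $D\ge1$ be an integer, and let $0<\beta\le\beta_0(\delta,D)$ and $n\ge n_0(\delta,D,\beta)$. For every algorithm of degree $D$ there are a vector $\xopt$, an admissible law and valid answers for which the output $\hat\vx$ satisfies
\[
\E\norm{\hat\vx-\xopt}^2\ge(2-\delta)\frac{n\eta^2}{\log(1/\beta)} .
\]
\end{theorem}

The proof uses the hidden direction method of \cite{dks}. See \cite{dgkpx} for a related barrier in regression with contaminated responses and random noise.

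\begin{proof}
Let $J=6D+2$. We first construct $\tau>1$ and an odd function $\psi:\R\to[-1,1]$ such that $\psi(t)=\operatorname{sign}(t)$ for $|t|>\tau$, and such that $\psi$ is orthogonal, under the Gaussian weight, to all polynomials of degree less than $J$. Put
\[
\psi(t)=\operatorname{sign}(t)\mathbf1_{|t|>\tau}-P(t)\mathbf1_{|t|\le1},
\]
where $P$ is an odd polynomial of degree less than $J$. Orthogonality to even monomials is automatic. Orthogonality to odd monomials is a linear system for $P$. Its matrix is an invertible Gram matrix that does not depend on $\tau$, and its right side tends to zero as $\tau\to\infty$. So we can fix $\tau=\tau(D)$ with $|P|\le1$ on $[-1,1]$.

Next we define the laws. For a unit vector $\vv$, let $\vg\sim N(0,\mathbf I_n)$, and let $y\in\{-1,1\}$ have conditional mean $\psi_\vv(\vg):=\psi(\ip{\vg}{\vv})$. Then $y\ip{\vg}{\vv}\ge-\tau$ almost surely. With $z=\sqrt{2\log(2/\beta)}$ and $\theta=1-\delta/8$, set
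\[
\eta'=\frac{z-\tau}{z+\tau}\,\eta,\qquad\va=\frac{\vg}{\norm{\vg}},\qquad b=\eta'y,\qquad\xopt_\vv=\frac{2\theta\eta\sqrt n}{z+\tau}\,\vv .
\]
For large $n$, with probability at least $1-\beta$ we have both $|\ip{\vg}{\vv}|\le z$ and $\norm{\vg}\ge\theta\sqrt n$. On that event,
\[
y\ip{\va}{\xopt_\vv}\in\frac{2\eta}{z+\tau}\,[-\tau,z]=[\eta'-\eta,\eta'+\eta].
\]
So the law $\mathcal D_\vv$ of $(\va,b)$ is admissible for $\xopt_\vv$. Since $2\theta^2>2-\delta/2$, for small $\beta$ we have
\begin{equation}\label{eq:sqnorm}
\norm{\xopt_\vv}^2\ge\Big(2-\frac\delta2\Big)\frac{n\eta^2}{\log(1/\beta)} .
\end{equation}

Let $\mathcal D_0$ be the law in which $y$ is instead an independent fair sign. For a query $f$, put $\phi(\vg)=\frac12(f(\va,\eta')-f(\va,-\eta'))$. Then $|\phi|\le1$ and $\E_{\mathcal D_\vv}f-\E_{\mathcal D_0}f=\ip{\phi}{\psi_\vv}$, where the inner product is that of Gaussian $L^2$. If $\hat\psi_j$ are the normalized Hermite coefficients of $\psi$, then
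\[
|\ip{\psi_\vv}{\psi_{\vv'}}|=\Big|\sum_{j\ge J}\hat\psi_j^2\ip{\vv}{\vv'}^j\Big|\le|\ip{\vv}{\vv'}|^J .
\]
Now let $\vv,\vv'$ be independent and uniform on the sphere, so that $\E\ip{\vv}{\vv'}^{2J}\le(2J/n)^J$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sqvar}
\E_\vv\ip{\phi}{\psi_\vv}^2=\ip{\phi\otimes\phi}{\E_\vv\,\psi_\vv\otimes\psi_\vv}\le\big(\E_{\vv,\vv'}\ip{\psi_\vv}{\psi_{\vv'}}^2\big)^{1/2}\le\Big(\frac{2J}n\Big)^{3D+1}.
\end{equation}

Answer each query by $\E_{\mathcal D_0}f$ when that is valid, and by $\E_{\mathcal D_\vv}f$ otherwise. Fix the internal randomness of the algorithm. The run in which all answers are $\E_{\mathcal D_0}f$ has queries and an output $\hat\vx_0$ that do not depend on $\vv$. Let $V$ be the set of $\vv$ for which all answers in this run are valid. By \eqref{eq:sqvar}, Markov's inequality and a union bound,
\[
\Prob(\vv\notin V)\le n^{3D}(2J/n)^{3D+1}=(2J)^{3D+1}/n.
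\]
For $\vv\in V$ the algorithm returns $\hat\vx_0$. Also $V=-V$, because $\psi$ is odd. The cross term therefore averages to zero over $V$, and
\[
\E_\vv\norm{\hat\vx-\xopt_\vv}^2\ge\E_\vv\Big[\mathbf1_V\big(\norm{\hat\vx_0}^2+\norm{\xopt_\vv}^2\big)\Big]\ge(2-\delta)\frac{n\eta^2}{\log(1/\beta)}
\]
for large $n$, by \eqref{eq:sqnorm}. Average over the internal randomness and choose the worst $\vv$.
\end{proof}

\subsection{QuantileRK}

Finally we sharpen \eqref{eq:jn} for the original method, and show that the second quantile is needed. QuantileRK$(q)$ samples a row uniformly from $[m]$ and projects onto it if it is among the $qm$ rows of smallest absolute residual. Here $qm$ is an integer and ties are broken arbitrarily. Let $\vxi=\vb-\mA\xopt$ be the total error, and define its trimmed mean square
\[
\sigma_q^2=\frac1m\sum_{j>(1-q)m}\vxi_{(j)}^2 .
\]

\begin{theorem}\label{thm:qrk}
Let $\delta\in(0,1/2)$, let the standardized matrix $\mA$ satisfy Assumption 1, and let $\gamma\le\gamma_0(\delta,K)$. With probability at least $1-3e^{-d}$, QuantileRK$(q)$ has the following properties for every $\vx_0$.
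\begin{enumerate}
\item[(a)] For $q=1-\beta$ and all $\xopt$ and $\vb$,
\[
\E\norm{\ve_k}^2\le\Big(1-\frac{1-\delta}{n}\Big)^k\norm{\ve_0}^2+\frac{1+\delta}{1-\delta}\,n\sigma_q^2 .
\]
\item[(b)] For all $q$, $\xopt$ and $\vb$, we have $\liminf_k\E\norm{\ve_k}^2\ge n\sigma_q^2/(1+\delta)$.
\item[(c)] For all $q$ and $\eta>0$, there is an uncorrupted system with $\norm{\vr}_\infty\le\eta$ for which $\liminf_k\E\norm{\ve_k}^2\ge n\eta^2/3$.
\end{enumerate}
\end{theorem}

Note that $\sigma_{1-\beta}^2\le\norm{\vr}^2/m\le\norm{\vr}_\infty^2$. So (a) improves \eqref{eq:jn} at $q=1-\beta$, and by (b) its horizon is asymptotically exact for every error vector. By (c), no choice of $q$ achieves the gain of Theorem~\ref{thm:main}.

\begin{proof}
Put $\varepsilon=\delta^2/4$. By \cite[Theorem 4.6.1]{versh}, with probability at least $1-2e^{-d}$ all singular values of $\sqrt n\mA$ lie within $CK^2(\sqrt n+\sqrt d)$ of $\sqrt m$. Combine this with Lemma~\ref{lem:upper} for $j=2d$. For small $\gamma$ and all $\ve$ we obtain
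\begin{equation}\label{eq:iso}
\Big|\frac nm\norm{\mA\ve}^2-\norm{\ve}^2\Big|\le\varepsilon\norm{\ve}^2,\qquad\frac nm\Gamma_{2s}^2\le\varepsilon .
\end{equation}
Let $W$ be the accepted set at step $k$, and let $\vu=\mA\ve_k$ and $\vh=\vu-\vxi$. Since $\norm{\ve_k-h_i\va_i}^2=\norm{\ve_k}^2-u_i^2+\xi_i^2$,
\begin{equation}\label{eq:drift}
\E_k\norm{\ve_{k+1}}^2=\norm{\ve_k}^2-\frac1m\norm{\vu_W}^2+\frac1m\norm{\vxi_W}^2 .
\end{equation}
The right side is at least $(1-\frac{1+\delta}n)\norm{\ve_k}^2+\sigma_q^2$. Iterating proves (b).

For (a), let $B$ index the $s$ largest entries of $\vxi$ in absolute value. Since $|W^c|=s$, the disjoint sets $I=W\cap B$ and $I'=W^c\setminus B$ have equal size, at most $s$. By the acceptance rule $\norm{\vh_I}\le\norm{\vh_{I'}}$, and hence
\[
\norm{\vxi_I}\le\norm{\vxi_{I'}}+\norm{\vu_I}+\norm{\vu_{I'}}\le\norm{\vxi_{I'}}+\sqrt2\,\Gamma_{2s}\norm{\ve_k}.
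\]
Now $W=(W\setminus B)\cup I$ and $B^c=(W\setminus B)\cup I'$. The triangle inequality in $\R^2$ gives $\norm{\vxi_W}\le\sqrt m\,\sigma_q+\sqrt2\,\Gamma_{2s}\norm{\ve_k}$. With \eqref{eq:iso}, this yields
\[
\frac1m\norm{\vxi_W}^2\le(1+\delta)\sigma_q^2+\Big(1+\frac1\delta\Big)\frac{2\varepsilon}{n}\norm{\ve_k}^2,
\qquad
\frac1m\norm{\vu_W}^2\ge\frac{1-2\varepsilon}{n}\norm{\ve_k}^2 .
\]
As $\varepsilon(4+2/\delta)\le\delta$, the right side of \eqref{eq:drift} is at most $(1-\frac{1-\delta}{n})\norm{\ve_k}^2+(1+\delta)\sigma_q^2$. Iterating proves (a).

For (c) with $q\ge1/2$, take $r_i=\eta$ for all $i$. Then $\sigma_q^2=q\eta^2$, and (b) applies. If $q<1/2$, choose $\xopt$ so that $\norm{\ve_0}^2=n\eta^2/3$. By \eqref{eq:iso}, $\norm{\mA\ve_0}^2\le m\eta^2/2$, so at least half of the rows satisfy $|\ip{\va_i}{\ve_0}|\le\eta$. Set $r_i=\ip{\va_i}{\ve_0}$ on those rows and $r_i=0$ elsewhere. Every accepted residual then vanishes, and the iterates never leave $\vx_0$.
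\end{proof}

\section{Conclusion and Future Work}

On standardized Gaussian systems with sparse corruptions and noise bounded by $\eta$, the best possible horizon is $(1+o(1))n\eta^2/L$ when $1\ll L\ll n$. In the worst case QuantileRK stays a factor of order $L$ above it. Sampling just beneath the quantile closes this gap up to a factor of $2$, and speeds up convergence as well.

The gain is logarithmic, and we have not optimized $\gamma_0$. It would be useful to find the best window for moderate values of $\beta$ and $m/n$, and to test it numerically. It also remains open whether the same horizon can be reached with the subsampled quantiles of \cite{ccmw,stream}.

\begin{thebibliography}{99}

\bibitem{kacz} S. Kaczmarz, ``Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen,'' \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, vol. 35, 1937.

\bibitem{sv} T. Strohmer and R. Vershynin, ``A randomized Kaczmarz algorithm with exponential convergence,'' \emph{J. Fourier Anal. Appl.}, vol. 15, 2009.

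\bibitem{needell} D. Needell, ``Randomized Kaczmarz solver for noisy linear systems,'' \emph{BIT}, vol. 50, 2010.

\bibitem{hnrs} J. Haddock, D. Needell, E. Rebrova, and W. Swartworth, ``Quantile-based iterative methods for corrupted systems of linear equations,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 43, 2022.

\bibitem{stein} S. Steinerberger, ``Quantile-based random Kaczmarz for corrupted linear systems of equations,'' \emph{Inf. Inference}, vol. 12, 2023.

\bibitem{jn} B. Jarman and D. Needell, ``QuantileRK: Solving large-scale linear systems with corrupted, noisy data,'' arXiv:2108.02304, 2021.

\bibitem{chp} N. Coria, J. Haddock, and J. Pacheco, ``On quantile randomized Kaczmarz for linear systems with time-varying noise and corruption,'' arXiv:2403.19874, 2024.

\bibitem{bm1} E. Battaglia and A. Ma, ``Reverse quantile-RK and its application to quantile-RK,'' arXiv:2410.13395, 2024.

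\bibitem{bm2} E. Battaglia and A. Ma, ``Quantile-RK and double quantile-RK error horizon analysis,'' arXiv:2505.00258, 2025.

\bibitem{ccmw} J.-F. Cai, J. Chen, A. Ma, and T. Wu, ``On the subsample size of quantile-based randomized Kaczmarz,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 47, 2026.

\bibitem{stream} E. Battaglia, J.-F. Cai, J. Chen, A. Ma, D. Needell, and T. Wu, ``Quantile randomized Kaczmarz for streaming linear systems with Massart noise,'' arXiv:2608.27968, 2026.

\bibitem{kp} S. Karmalkar and E. Price, ``Compressed sensing with adversarial sparse noise via L1 regression,'' in \emph{Proc. SOSA}, 2019.

\bibitem{sr} S. Shvaiko and E. Rebrova, ``Beyond the error horizon: averaged quantile Kaczmarz methods for corrupted and noisy linear systems,'' arXiv:2611.21926, 2026.

\bibitem{hn} J. Haddock and D. Needell, ``On Motzkin's method for inconsistent linear systems,'' \emph{BIT}, vol. 59, 2019.

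\bibitem{hm} J. Haddock and A. Ma, ``Greed works: An improved analysis of sampling Kaczmarz--Motzkin,'' \emph{SIAM J. Math. Data Sci.}, vol. 3, 2021.

\bibitem{gluskin} E. D. Gluskin, ``Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces,'' \emph{Math. USSR-Sb.}, vol. 64, 1989.

\bibitem{jhf} L. Jacques, D. K. Hammond, and J. M. Fadili, ``Dequantizing compressed sensing: When oversampling and non-Gaussian constraints combine,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{versh} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{nutini} J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, and A. Virani, ``Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph,'' arXiv:1612.07838, 2016.

\bibitem{bjk} K. Bhatia, P. Jain, and P. Kar, ``Robust regression via hard thresholding,'' in \emph{Proc. NeurIPS}, 2015.

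\bibitem{cjnr} L. Cheng, B. Jarman, D. Needell, and E. Rebrova, ``On block accelerations of quantile randomized Kaczmarz for corrupted systems of linear equations,'' arXiv:2206.12554, 2022.

\bibitem{jung} H. Jung, ``Ueber die kleinste Kugel, die eine r\"aumliche Figur einschliesst,'' \emph{J. Reine Angew. Math.}, vol. 123, 1901.

\bibitem{sidak} Z. \v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol. 62, 1967.

\bibitem{lm} B. Laurent and P. Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol. 28, 2000.

\bibitem{kearns} M. Kearns, ``Efficient noise-tolerant learning from statistical queries,'' \emph{J. ACM}, vol. 45, 1998.

\bibitem{dks} I. Diakonikolas, D. M. Kane, and A. Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{Proc. FOCS}, 2017.

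\bibitem{dgkpx} I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, and D. Xie, ``Robust regression with adaptive contamination in response: Optimal rates and computational barriers,'' arXiv:2604.04228, 2026.

\end{thebibliography}

\end{document}
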